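\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\arctanh}{\mathop{\mathrm{arctanh}}}
\newcommand{\arccoth}{\mathop{\mathrm{arccoth}}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\TMAX}{T_{\scriptscriptstyle{MAX}}}

\title{Minimum Time Paths With Bounded Acceleration by Bisection in One Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fastest path between prescribed positions and velocities when the only constraint is a Euclidean bound on acceleration. Johnson reduced the planar problem to a search over two parameters. We reduce the problem in every dimension to one parameter, the travel time, whose feasibility is decided by one quartic and at most four logarithms. Bisection then finds the global minimum, with a bounded number of algebraic operations and logarithms per step, and in polynomial time for rational data. The feasible times form at most four intervals in the plane and at most six in any dimension. Some planar problems have at least three.
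\end{abstract}

\begin{keywords}
minimal time paths, bounded acceleration, bilinear tangent law, reachable sets, polynomial time
\end{keywords}

\begin{AMS}
49M05, 49K15, 93B03, 65K05, 68W30
\end{AMS}

\section{Introduction}

We study the computation of time minimizing paths $r(t)$ in $\RR^d$ with $|r''|\le 1$, when position and velocity are given at both ends.

The form of a minimizer is classical. Its acceleration obeys the bilinear tangent law, and its velocity traces a possibly degenerate catenary \cite{feng,akulenko,morgan}. The difficulty lies in fitting this form to the boundary values. Several paths may fit, and the minimum time is a discontinuous function of the data.

The closest earlier work is that of Johnson \cite{johnson}. He reduces the planar problem to a search over a rotation $\theta$, a dilation $0<\alpha<\Lambda(\theta)$ and a reflection, with an inner bisection at each trial point. The reduction does not say how many solutions the search may meet, or when the fastest has been found.

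Later methods are approximate or iterative. Balaban, Fischer and Biswas \cite{balaban} fit five parameters by nonlinear least squares, which is fast but occasionally fails. Baez et al.\ \cite{baez} restrict the control to two constant thrusts. Methods for general linear systems, going back to Neustadt and Eaton, converge to the minimum time; see Buzikov and Mayer \cite{buzikov}. Stopping when the target is missed by a small amount does not, however, bound the error in a discontinuous minimum time. Deciding reachability exactly is difficult for general linear systems \cite{dantam}. On the line the problem is fully solved, and the feasible travel times form at most two intervals \cite{lavalle}.

This paper makes three contributions, each valid in every dimension. First, the search is reduced to one parameter on a bounded interval, with no inner iteration. Secondly, the search is replaced by a bisection that always converges to the global minimum, and that runs in polynomial time on rational data. Thirdly, we bound the number of intervals of feasible times by four in the plane and six in general, and we show that the one-dimensional bound of two fails in the plane.

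The second and third parts use Khovanskii's principle \cite{khovanskii} that an equation with one logarithm can be controlled through its algebraic derivative. Decision procedures for equations with one exponential appear in \cite{mccallum,barbagallo}, and the use of a transcendence measure to make sign tests effective is taken from that literature.

\section{Time Minimizing Paths}

Let $v_1,v_2\in\RR^d$ be the initial and final velocities and $\delta\in\RR^d$ the displacement. Put
$$w=v_2-v_1,\qquad m=\tfrac12(v_1+v_2),\qquad y(T)=\delta-Tm.$$
We exclude throughout the trivial case $w=\delta=0$. A path on $[-T/2,T/2]$ with initial velocity $v_1$ and measurable acceleration $a$ meets the boundary conditions exactly when
\begin{equation}
\int_{-T/2}^{T/2}a\,dt=w,\qquad -\int_{-T/2}^{T/2}t\,a\,dt=y(T).
\label{eqn:moments}
\end{equation}

\begin{definition}
A time $T>0$ is {\em feasible} if (\ref{eqn:moments}) has a solution with $|a|\le1$. A {\em window} is a connected component of the set of feasible times. A time $T>0$, and the corresponding path, are {\em stationary} if (\ref{eqn:moments}) holds with
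\begin{equation}
a(t)=\frac{At+B}{|At+B|},\qquad A,B\in\RR^d,\quad (A,B)\ne(0,0).
\label{eqn:law}
\end{equation}
\end{definition}

The pairs $(\int a,-\int ta)$ with $|a|\le 1$ on $[-\frac12,\frac12]$ form a compact convex symmetric set with interior, which is the unit ball of a norm $\|\cdot\|$ on $\RR^{2d}$. The functional $\int(At+B)\cdot a$ is maximized only by (\ref{eqn:law}). So these controls produce exactly the boundary points of the ball, and each boundary point has a unique control. Let
\begin{equation}
M(T)=\big\|\big(w/T,\;y(T)/T^2\big)\big\|.
\label{eqn:M}
\end{equation}
Then $T$ is feasible iff $M(T)\le1$, and stationary iff $M(T)=1$. The function $M$ is continuous in $T$ and in the data, with $M(0+)=\infty$ and $M(\infty)=0$. Hence the minimum time $T^*$ is the least stationary time.

\begin{theorem}\label{thm:one}
Whether a given $T>0$ is feasible, and whether it is stationary, is decided by arithmetic, comparisons, square roots, at most one quartic equation and at most four logarithms. At a stationary time the same computation gives $A$ and $B$. The minimizer is therefore found by a search over $T$ alone, in the range
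$$|w|\le T\le\TMAX=2|m|+\sqrt{4|m|^2+4|\delta|+|w|^2}.$$
\end{theorem}

The formulas are in proposition \ref{prop:test}. Bisection on feasibility could miss the first window, which may be a single point. The next theorem supplies the monotone test that bisection needs. An {\em operation} means an exact arithmetic operation, comparison or logarithm, or finding the real roots of a polynomial of bounded degree. Here and below, a {\em bounded} count, size or degree is one that is bounded by an absolute constant.

\begin{theorem}\label{thm:bisect}
\begin{enumerate}
\item Given $\bar T$ and the inner products of $w,m,\delta$, whether $T^*\le\bar T$ is decided in a bounded number of operations. Thus $O(k)$ operations give $T^*$ to within $2^{-k}\TMAX$.
\item For rational data and rational $\bar T$, whether $T^*\le\bar T$ is decidable in polynomial time on a Turing machine.
\item For rational data of total bit length $\ell$, time polynomial in $\ell$ and $k$ suffices to compute $T^*$ to within $2^{-k}$, together with $A,B$ for which (\ref{eqn:law}) is within $2^{-k}$ in $L^2$ of the optimal acceleration, reparametrized to $[-\frac12,\frac12]$.
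\end{enumerate}
\end{theorem}

No genericity is assumed, so the theorem holds at the discontinuities of $T^*$.

\begin{theorem}\label{thm:count}
In the plane there are at most $4$ windows and at most $7$ stationary paths. In any dimension there are at most $6$ windows and at most $11$ stationary paths. On a nonempty open set of planar data there are at least $3$ windows and at least $5$ stationary paths.
\end{theorem}

Section \ref{sec:norm} normalizes the problem and describes the reachable displacements. The theorems are proved, in order, in section \ref{sec:num}.

\section{Normalization}\label{sec:norm}

\subsection{Transformations}

Orthogonal projection does not increase acceleration. So $M$ is unchanged if $\RR^d$ is replaced by any Euclidean space containing $w,m,\delta$, and we may take $d=2$ or $d=3$.

Multiplying $v_1,v_2,\delta$ by $\rho>0$ multiplies $M$ by $\rho$. The dilation
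$$(v_1,v_2,\delta,T)\mapsto(v_1/\beta,\;v_2/\beta,\;\delta/\beta^2,\;T/\beta)$$
leaves $M$ unchanged. As in \cite{johnson}, we use it to make $|w|=1$ whenever $w\ne0$.

If $w=0$, then $M(T)=4|y(T)|/T^2$, since $|\int ta|\le T^2\sup|a|/4$, with equality when $a$ is $\sgn t$ times a constant vector. The stationary times are then the positive roots of $T^4=16|\delta-Tm|^2$, with $(A,B)=(-y(T),0)$, and $\TMAX$ is feasible.

\subsection{The Normalized Problem}

From now on $|w|=1$, and for any vector $p$ we write $p_\perp=p-(p\cdot w)w$. No $T<1$ is feasible. The time $T=1$ forces $a=w$, so it is feasible, and stationary, iff $y(1)=0$.

Let $E=T^2-1$. For $T>1$, let $S_T$ be the compact convex set of values of $-\int ta$ over controls on $[-T/2,T/2]$ with $|a|\le1$ and $\int a=w$. Thus $T$ is feasible iff $y(T)\in S_T$.

For a unit vector $n$, put $s=n\cdot w$ and $u=|n_\perp|$. If $u>0$, let $h>0$ be the unique solution of $u\sinh h=h\sqrt{E+u^2}$, and put $\kappa=1/h$ and $c=\coth h$. The equation for $h$ can be written
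\begin{equation}
(E+u^2)(c^2-1)=u^2\kappa^2.
\label{eqn:tangent}
\end{equation}
If $u=0$, put $\kappa=0$ and $c=1$. In both cases let
\begin{equation}
L=c-\kappa,\qquad \nu=Ec-u^2L.
\label{eqn:Lnu}
\end{equation}

\begin{proposition}\label{prop:support}
For $T>1$, the maximum of $n\cdot y$ over $y\in S_T$ is attained only at
\begin{equation}
4y=\nu n+2Ln_\perp,
\label{eqn:point}
\end{equation}
by the control (\ref{eqn:law}) with
\begin{equation}
A=-2n,\qquad B=\kappa w+sLn.
\label{eqn:AB}
\end{equation}
Moreover,
\begin{equation}
\max_{y\in S_T}4n\cdot y=Ec+u^2L=\inf_{h'>0}\Big[(E+u^2)\coth h'-\frac{u^2}{h'}\Big].
\label{eqn:support}
\end{equation}
\end{proposition}

\begin{proof}
If $u=0$, the control is $\sgn(s-2t)\,n$, which gives $\int a=w$ and $-4\int ta=En$.

If $u>0$, write $w=sn+ue$ with $e$ a unit vector orthogonal to $n$. Then $At+B=u\kappa e+(sc-2t)n$. Let $R=\sqrt{E+u^2}=u\kappa\sinh h$, and define $\chi$ by $\sinh\chi=s/R$, so that $\cosh\chi=T/R$. The substitution $sc-2t=u\kappa\sinh\phi$ takes $t=\mp T/2$ to $\phi=\chi\pm h$. Hence
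\begin{align*}
\int a\,dt&=\frac{u\kappa}{2}\int_{\chi-h}^{\chi+h}(e+n\sinh\phi)\,d\phi=ue+sn=w,\\
-4\int ta\,dt&=u\kappa\int_{\chi-h}^{\chi+h}(u\kappa\sinh\phi-sc)(e+n\sinh\phi)\,d\phi\\
&=-2suL\,e+(Ec+u^2L)\,n.
\end{align*}
This is (\ref{eqn:point}), because $-su\,e=n_\perp-u^2n$.

Any control with $\int a=w$ and $-\int ta=y$ has $\int(At+B)\cdot a=2n\cdot y+B\cdot w$. So (\ref{eqn:law}) is the unique maximizer of $n\cdot y$.

For $u>0$, the derivative of the bracket in (\ref{eqn:support}) is $u^2/h'^2-(E+u^2)/\sinh^2h'$. It changes sign only at $h'=h$, from negative to positive. For $u=0$ the infimum is $E$.
\end{proof}

A stationary path with $T>1$ has $A\ne0$ and maximizes $n\cdot y$ for $n=-A/|A|$. So $T>1$ is stationary iff $y(T)$ has the form (\ref{eqn:point}), that is, iff $y(T)\in\partial S_T$.

Since $c\ge1$ and $L>0$, the set $S_T$ contains the ball $4|y|\le E$. In the original units this reads $4|y|\le T^2-|w|^2$, which shows that $\TMAX$ is feasible. The ball touches $\partial S_T$ at $4y=\pm Ew$. Hence if $T\ge 1$ and $y(T)_\perp=0$, then
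\begin{equation}
T\hbox{ is feasible iff }4|y(T)|\le E,\qquad T\hbox{ is stationary iff }4|y(T)|=E.
\label{eqn:axis}
\end{equation}
Equality gives the constant and bang-bang paths; compare Morgan's proposition in \cite{johnson}.

\section{Numerics}\label{sec:num}

\subsection{Solving at a Fixed Time}

Fix $T>1$ and put
$$\xi=4\,y(T)\cdot w,\qquad \eta=4\,|y(T)_\perp|.$$
By (\ref{eqn:axis}) we may assume $\eta>0$. The only transcendental relation among the quantities in (\ref{eqn:point}) is $c=\coth(1/\kappa)$. We set it aside and solve the others.

\begin{definition}
A {\em contact} is a real solution $(s,u,\nu,L,c,\kappa)$ of (\ref{eqn:tangent}), (\ref{eqn:Lnu}) and
\begin{equation}
s^2+u^2=1,\qquad u>0,\qquad \xi=\nu s,\qquad \eta=(\nu+2L)u.
\label{eqn:contact}
\end{equation}
It is {\em active} if $\kappa>0$ and $c>1$. The {\em residual} of an active contact is
$$\Phi=\arccoth c-\frac1\kappa=\frac12\ln\frac{c+1}{c-1}-\frac1\kappa.$$
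\end{definition}

\begin{lemma}\label{lem:quartic}
There are at most four contacts. Those with $\nu\ne0$ correspond to the nonzero real roots of the quartic
$$q(z)=(\eta-z)^2\big((E+4)\xi^2+(E+1)z^2\big)+4Ez^2-4(\xi^2+\eta^2-E^2)(\xi^2+z^2)$$
through
$$\nu=\sgn(z)\sqrt{\xi^2+z^2},\qquad s=\frac\xi\nu,\qquad u=\frac z\nu,\qquad L=\frac{\eta-z}{2u}.$$
Those with $\nu=0$ occur only if $\xi=0$, and are given by $(3\eta^2-4E)u^2=E(\eta^2+4E)$, $s=\pm\sqrt{1-u^2}$ and $L=\eta/(2u)$. In both cases $c=(\nu+u^2L)/E$ and $\kappa=c-L$.
\end{lemma}

\begin{proof}
Assume (\ref{eqn:Lnu}) and (\ref{eqn:contact}). Then $\xi^2+\eta^2=\nu^2+4u^2L\nu+4u^2L^2$, so
\begin{align*}
E\big[(E+u^2)(c^2-1)-u^2\kappa^2\big]
&=(\nu+u^2L)(\nu+3u^2L)-Eu^2L^2-E(E+u^2)\\
&=\xi^2+\eta^2-E^2-Eu^2-u^2L^2(E+4-3u^2).
\end{align*}
Put $z=\nu u$, so that $\nu^2=\xi^2+z^2$ and $2uL=\eta-z$. The last line times $-4\nu^2$ is $q(z)$, which settles the case $\nu\ne0$.

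If $\nu=0$, then $\xi=z=0$, and the last line vanishes iff $u$ satisfies the stated equation. This gives at most two contacts. In that case $z^2$ divides $q$, which leaves at most two others.
\end{proof}

\begin{proposition}\label{prop:test}
Let $T>1$ and $\eta>0$.
\begin{enumerate}
\item $T$ is stationary iff $\Phi=0$ at some active contact. The control is then given by (\ref{eqn:AB}) with $n=sw+4u\,y(T)_\perp/\eta$.
\item $T$ is feasible iff $\Phi\ge0$ at every active contact and
\begin{equation}
\frac{\xi^2}{E^2}+\frac{\eta^2}{E(E+2)}<1.
\label{eqn:ellipse}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
In (\ref{eqn:point}) we have $\nu+2L=Ec+(2-u^2)L>0$. So (\ref{eqn:point}) is equivalent to (\ref{eqn:contact}) with $n$ as stated, and part 1 follows.

Suppose $T$ is feasible. Every contact satisfies
$$\xi s+\eta u=\nu+2u^2L=(E+u^2)c-u^2\kappa.$$
At an active contact, (\ref{eqn:support}) with $h'=1/\kappa$ therefore gives $c\le\coth(1/\kappa)$, that is, $\Phi\ge0$.

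Next, $\coth h'<\sqrt{1+h'^{-2}}$. So for any $n$ with $u>0$, the value (\ref{eqn:support}) is strictly less than
$$\min_{x>0}\big[(E+u^2)\sqrt{1+x^2}-u^2x\big]=\sqrt{E^2s^2+E(E+2)u^2}.$$
For $u=0$ it equals the right side. The right side is the support function of the ellipsoid (\ref{eqn:ellipse}). Thus $4S_T$ lies in the closed ellipsoid and touches its boundary only where $\eta=0$. This proves (\ref{eqn:ellipse}).

Conversely, suppose (\ref{eqn:ellipse}) holds and $T$ is not feasible. For $(s,u)$ on the unit circle and $\kappa>0$, let
$$C(s,u,\kappa)=\frac{\xi s+\eta u+u^2\kappa}{E+u^2}.$$
By (\ref{eqn:support}), the open set $V=\{C>\coth(1/\kappa)\}$ is not empty. By (\ref{eqn:ellipse}), $\xi s+\eta u<\sqrt{E^2+2Eu^2}\le E+u^2$, so $C<1$ for small $\kappa$. For large $\kappa$ we have $C<\kappa<\coth(1/\kappa)$. Both bounds are uniform in $(s,u)$, so $V$ has compact closure in $\{\kappa>0\}$.

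The function $\arccoth C-1/\kappa$ is negative on $V$ and zero on its boundary, so it has a minimum in $V$. At that point put $c=C$ and $L=c-\kappa$. The vanishing of the $\kappa$-derivative is (\ref{eqn:tangent}), and it forces $u\ne0$. In fact $u>0$, since otherwise changing the sign of $u$ would increase $C$. The vanishing of the angular derivative gives $(\xi,\eta-2Lu)=\nu(s,u)$ for some real $\nu$. The equation $c=C$ then reads $Ec=\nu+u^2L$. This is an active contact with $\Phi<0$.
\end{proof}

Together with section \ref{sec:norm}, this proves theorem \ref{thm:one}. It also shows that the logarithm cannot be removed.

\begin{corollary}
For algebraic data, $T^*$ is algebraic iff the optimal acceleration is constant or bang-bang.
\end{corollary}

\begin{proof}
If $w=0$ or $y(T^*)_\perp=0$, then by section \ref{sec:norm} the acceleration is constant or bang-bang and $T^*$ is algebraic. Otherwise the acceleration turns continuously. If $T^*$ were then algebraic, so would be its contacts, and $\Phi=0$ would make $e^{2/\kappa}$ algebraic. By Lindemann's theorem, the exponential of a nonzero algebraic number is transcendental.
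\end{proof}

\subsection{Solving for Time}

We use the following standard facts about quantifier elimination and cylindrical decomposition \cite{bpr}. Say that a first order formula over the reals has {\em bounded size} if it has a bounded number of variables and polynomials, of bounded degree. Such a formula can be decided, and the set it defines can be decomposed into a bounded number of cells, in a bounded number of operations. If its coefficients are rationals of $O(\ell)$ bits, the cost is polynomial in $\ell$, and any real number it defines is algebraic, of bounded degree and logarithmic height $O(\ell)$.

The normalized data, in an orthonormal basis of their span obtained by the Gram--Schmidt process, are defined by formulas of bounded size from the inner products of $w,m,\delta$. So are the contacts, and their derivatives and one-sided limits with respect to $T$.

\begin{lemma}\label{lem:arcs}
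Let $\Gamma$ be the set of pairs consisting of a time $T>1$ with $\eta>0$ and an active contact at $T$, subject to any further condition of bounded size. Then $\Gamma$ is a union of a bounded number of points and arcs. Each arc is a continuous graph over an open interval of times, on which $\Phi$ is strictly monotone or is a nonzero constant.
\end{lemma}

\begin{proof}
By lemma \ref{lem:quartic}, $\Gamma$ is semialgebraic with finite fibers over $T$. So it splits into a bounded number of points and differentiable graphs. On a graph,
$$\Phi'=\frac{\kappa'}{\kappa^2}-\frac{c'}{c^2-1}$$
is semialgebraic. After a further bounded subdivision, it is positive, negative or zero throughout each arc.

Suppose $\Phi\equiv0$ on an arc. The exponential is not semialgebraic on any interval, so $\kappa$ is constant, and hence so are $c$ and $L$. By (\ref{eqn:tangent}), $u^2=gE$ for a constant $g>0$, and then $\nu=(c-gL)E$. Thus
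$$\xi^2=(c-gL)^2E^2(1-gE).$$
The left side has degree at most two in $T$, so $c=gL$. Then $L\ne0$, $\nu=0$ and $\eta^2=4gL^2(T^2-1)$. This is an identity between polynomials in $T$. At $T=0$ it gives $16|\delta_\perp|^2<0$, a contradiction.
\end{proof}

Equation (\ref{eqn:axis}) contributes at most four further stationary times. So the number of stationary times is always finite.

We now prove the three parts of theorem \ref{thm:bisect}. The stationary times with $w=0$ or $\eta=0$ are roots of explicit quartics, and are checked directly in each of the tests below.

\medskip
{\em Part 1.} We have $T^*\le\bar T$ iff some stationary time is at most $\bar T$. Apply lemma \ref{lem:arcs} with this bound as the further condition. We must decide whether $\Phi$ vanishes on $\Gamma$. Write
$$2\Phi=\ln\zeta-\gamma,\qquad \zeta=\frac{c+1}{c-1}>1,\qquad\gamma=\frac2\kappa>0.$$
At each of the points we compare $\ln\zeta$ with $\gamma$. An arc contains a zero iff the limits of $\Phi$ at its two ends have strictly opposite signs.

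At an end, $\zeta$ and $\gamma$ have limits $\zeta_0\in[1,\infty]$ and $\gamma_0\in[0,\infty]$. If $\gamma_0=\infty$, then $\Phi\to-\infty$, because Puiseux expansion shows that $\zeta$ is at most a power of $\gamma$. If only $\zeta_0$ is infinite, then $\Phi\to+\infty$. Otherwise we compare $\ln\zeta_0$ with $\gamma_0$. This takes a bounded number of operations in all. Bisection on $\bar T\in[0,\TMAX]$ completes part 1.

\medskip
{\em Part 2.} Let $\ell$ be the bit length of the data and $\bar T$. It remains to compare $e^\gamma$ with $\zeta$ in polynomial time, where $\gamma\ge0$ and $\zeta\ge1$ are algebraic, of bounded degree and logarithmic height $O(\ell)$.

If $\gamma=0$, the comparison is algebraic. Since $\zeta\le 2^{O(\ell)}$, we have $e^\gamma>\zeta$ once $\gamma$ exceeds a suitable multiple of $\ell$. In the remaining range we use the following case of a theorem of Nesterenko and Waldschmidt \cite[Theorem 1]{nw}. If $\gamma\ne0$ and $\zeta$ generate a number field of degree $D$, and $H\ge2$ bounds $|\gamma|$ and both logarithmic heights, then
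$$|e^\gamma-\zeta|\ge\exp(-C_DH^2),$$
with $C_D$ explicit and depending only on $D$. So it suffices to compute both numbers to $O(\ell^2)$ bits.

\medskip
{\em Part 3.} We have $\TMAX\le2^{O(\ell)}$. We also have $T^*\ge2^{-O(\ell)}$, because $T^*\ge|w|$ and $|\delta|\le|m|T^*+(T^*)^2/4$. By part 2, bisection finds $\bar T\in[T^*,T^*+\epsilon]$ in time polynomial in $\ell$ and $\ln(1/\epsilon)$.

Reparametrize each stationary control to $[-\frac12,\frac12]$, and scale its coefficients, as given in section \ref{sec:norm}, so that $|A|^2+|B|^2=1$. The pair $(A,B)$ has at most six coordinates, and membership in a rational box is a condition of bounded size. Bisect the box $[-1,1]^6$, always keeping a half that contains the coefficients of a stationary path of duration at most $\bar T$. This yields $(\hat A,\hat B)$ within $\epsilon$ of the coefficients of a stationary control $\tilde a$ of duration in $[T^*,T^*+\epsilon]$. Let $\hat a$ be the control with coefficients $(\hat A,\hat B)$, and let $a^*$ be the optimal control.

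If $a$ has the form (\ref{eqn:law}) with $|A|^2+|B|^2=1$, and $|b(t)|\le1$, then
\begin{equation}
\int|a-b|^2\le18\sqrt\Delta,\qquad \Delta=\int(At+B)\cdot(a-b).
\label{eqn:stable}
\end{equation}
Indeed $|a-b|^2\le2a\cdot(a-b)$. The set where $|At+B|<\rho$ has length at most $4\rho$, since either $|A|\ge\frac12$, or $|At+B|>\frac12$ throughout. So the left side is at most $2\Delta/\rho+16\rho$ for every $\rho>0$, which gives (\ref{eqn:stable}).

For $(a,b)=(a^*,\tilde a)$, the quantity $\Delta$ is at most the change in $(w/T,y(T)/T^2)$ between the two durations, which is at most $2^{O(\ell)}\epsilon$. For $(a,b)=(\tilde a,\hat a)$ we have $\Delta\le3\epsilon$, since $(\hat At+\hat B)\cdot(\tilde a-\hat a)\le0$. So $\epsilon=2^{-O(k+\ell)}$ suffices, and theorem \ref{thm:bisect} is proved.

\subsection{Bounds on the Number of Windows}

\begin{proposition}\label{prop:gaps}
Suppose $M<1$ at times $T_0<\dots<T_J$, and $M>1$ somewhere between each consecutive pair. Then $J\le3$ if $d=2$, and $J\le5$ if $d=3$.
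\end{proposition}

The proof counts the critical points of a function $\psi$ on the unit ball, in the three lemmas below. The hypothesis survives small changes in the data. So we may assume $|w|=1$ and choose $m$ and $\delta$ generically. Note that $T_0>1$.

Write points of the closed unit ball as $p=\tau n$, with $\tau=|p|$, $s=n\cdot w$ and $u=|n_\perp|$. In this subsection $h=\arctanh\tau\in[0,\infty]$. Define
\begin{align*}
Q(p)&=u^2(1-\tau/h)-1-4\delta\cdot p-4(m\cdot p)^2,\qquad Q(0)=-1,\\
N(p)&=|p_\perp|^2-\tau^2\big(1+4\delta\cdot p+4(m\cdot p)^2\big),\\
\psi(p)&=\begin{cases}h-\tau|p_\perp|^2/N&\hbox{if }N>0,\\-\infty&\hbox{if }N\le0.\end{cases}
\end{align*}
Then $Q$ is continuous, $N$ is a polynomial, and $\psi$ is lower semicontinuous. For $p\ne0$ we have $\tau^2Q=N-\tau|p_\perp|^2/h$. So $Q<0$ implies $\psi<0$, and $Q>0$ implies $N>0$ and $\psi>0$.

The link with feasibility is the identity
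\begin{equation}
(T+2m\cdot p)^2+Q(p)=\tau\Big[(E+u^2)\coth h-\frac{u^2}{h}-4n\cdot y(T)\Big],\qquad p\ne0.
\label{eqn:square}
\end{equation}
At $T=T_j$ the point $y(T)$ is interior to $S_T$, so by (\ref{eqn:support}) both sides are positive. Hence $Q>0$ on the {\em walls} $\{-2m\cdot p=T_j\}$.

At an infeasible time in $(T_{j-1},T_j)$, both sides are negative for some $p_j$ with $0<|p_j|<1$. Then $Q(p_j)<0$, and the vertex $-2m\cdot p_j$ of the quadratic in $T$ lies in $(T_{j-1},T_j)$. So each of the $J$ {\em slabs} of the ball between consecutive walls contains a point $p_j$ with $Q<0$. Let $p_0=0$.

Where $N>0$ and $u>0$, we have $\psi=h-1/X$, with $X>0$ given by
\begin{equation}
-u^2X=-N/\tau^3=s^2/\tau+4\delta\cdot n+4\tau(m\cdot n)^2.
\label{eqn:X}
\end{equation}
By a {\em critical point} we mean one in the open set $\{N>0,\ \tau<1\}$, where $\psi$ is smooth. None lies on the axis $p_\perp=0$, since there $\nabla\psi=\nabla h\ne0$. Off the axis, the critical points are given by
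\begin{equation}
\partial_nX=0,\qquad (1-\tau^2)\,\partial_\tau X=-X^2.
\label{eqn:crit}
\end{equation}

With $m_1=m\cdot w$ and $\delta_1=\delta\cdot w$, we make the following assumptions.
\begin{enumerate}
\item[(G1)] $m_1$, $m_\perp$, $\delta_1$ and $\delta_1^2-m_1^2$ are nonzero. If $d=3$, then $w,m,\delta$ are independent.
\item[(G2)] At each zero $p\ne0$ of $N$ on the axis, both $w\cdot\nabla N$ and $(\nabla N)_\perp$ are nonzero.
\item[(G3)] Zero is a regular value of the restriction of $N$ to the unit sphere.
\item[(G4)] Every critical point of $\psi$ is nondegenerate.
\end{enumerate}
For fixed $m$ with $m_1$ and $m_\perp$ nonzero, these hold for almost every $\delta$. For (G2), the nonzero roots of $N(tw)=-t^2(1+4\delta_1t+4m_1^2t^2)$ are simple by (G1), and at them $(\nabla N)_\perp=-4t^2(\delta_\perp+2tm_1m_\perp)$. Conditions (G3) and (G4) follow from the parametric form of Sard's theorem. For (G3), $\nabla_\delta N=-4p\ne0$ on the sphere. For (G4), the map $p\mapsto\nabla_\delta\psi=-4n/(u^2X^2)$ has invertible derivative wherever $\partial_\tau X\ne0$, and by (\ref{eqn:crit}) this includes all critical points.

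\begin{lemma}\label{lem:degree}
The function $\psi$ has at most $6$ critical points if $d=2$, and at most $10$ if $d=3$.
\end{lemma}

\begin{proof}
At a critical point put $T=-2m\cdot p$ and $y=\delta-Tm$. Here $T$ may be any real number. Differentiate (\ref{eqn:X}) in $n$, using $u^2=1-s^2$ and $\partial_nX=0$. This shows that $2s(1/\tau-X)w+4y$ is a multiple of $n$. Its inner product with $n$ is $-2X-4\delta\cdot n$, by (\ref{eqn:X}). Hence
\begin{equation}
-2\big(y+(\delta\cdot n)n\big)=(s/\tau)\,w+Xn_\perp.
\label{eqn:vector}
\end{equation}
The second equation in (\ref{eqn:crit}) is
\begin{equation}
u^2X^2=(1-\tau^2)\big(4(m\cdot n)^2-s^2/\tau^2\big)=4(m\cdot n)^2+s^2-T^2-s^2/\tau^2.
\label{eqn:radial}
\end{equation}
In particular $m\cdot n\ne0$, so $p=-Tn/(2m\cdot n)$ is determined by $T$ and the line through $n$.

Take the $w$-component of (\ref{eqn:vector}) and multiply by $T$. Also take the squared length of (\ref{eqn:vector}) and use (\ref{eqn:radial}). We find that $n$ is a zero of both quadratic forms
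\begin{align*}
F_1(n)&=T(y\cdot w)|n|^2+(w\cdot n)\big((T\delta-m)\cdot n\big),\\
F_2(n)&=(T^2+4|y|^2)|n|^2+8(\delta\cdot n)(y\cdot n)+4(\delta\cdot n)^2-4(m\cdot n)^2-(w\cdot n)^2.
\end{align*}
The form $F_1$ does not vanish identically on any plane containing $w$. That would require $T(\delta_1-Tm_1)=0$ and $T\delta_1=m_1$, against (G1).

Let $d=2$, and let $P(T)$ be the resultant of these two binary forms. As polynomials in $T$, the forms have leading terms $-m_1T^2|n|^2$ and $\omega T^2|n|^2$, where $\omega=1+4|m|^2$. Replacing $F_1$ by $F_1+(m_1/\omega)F_2$ leaves $P$ unchanged. The new form has degree one in $T$, and modulo $|n|^2$ its leading coefficient is
\begin{equation}
(\delta\cdot n)\,\big((w-8m_1m/\omega)\cdot n\big).
\label{eqn:lead}
\end{equation}
By (G1) this is a product of two nonzero real linear forms, so it has no complex zero line in common with $|n|^2$. The resultant is quadratic in each form. Hence $P$ has degree exactly $2\cdot1+2\cdot2=6$.

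For each $T$ the forms have at most two common zero lines. If they have two, they are proportional. Their $4\times4$ Sylvester matrix then has rank two, and $T$ is a multiple root of $P$. So there are at most six critical points.

Let $d=3$. By (G1), $y_\perp\ne0$ for every $T$, and by (\ref{eqn:vector}), $n$ lies in the plane spanned by $w$ and $y_\perp$. Restrict the forms to this plane. In the basis $(w,y_\perp)$ their resultant is a polynomial $P(T)$, equal to $|y_\perp|^4$ times the resultant in the basis $(w,y_\perp/|y_\perp|)$. As $T\to\infty$, the latter basis converges to an orthonormal basis of the span of $w$ and $m$, on which both factors of (\ref{eqn:lead}) are nonzero. So $P$ has degree exactly $4+6=10$, and we conclude as before.
\end{proof}

\begin{lemma}\label{lem:minima}
The function $\psi$ has at least $J-1$ critical points of index zero.
\end{lemma}

\begin{proof}
Suppose $N>0$ on a slab. There $\psi$ is positive on the walls, equal to $+\infty$ on the sphere, and negative at $p_j$. So it has an interior minimum. It suffices to show that at most one slab meets $\{N\le0\}$.

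By the second equality in (\ref{eqn:X}), which holds for all $p\ne0$, the radial derivative of $-N/\tau^3$ is $(4(m\cdot p)^2-s^2)/\tau^2$. This is positive when $-2m\cdot p>1$. So the outward ray from a point of a slab with $N\le0$ stays in $\{N\le0\}$. It crosses no wall, and it reaches the sphere in the same slab.

There is also a point of the sphere with $N<0$ and $-2m\cdot p<T_0$. Indeed, for one of $p=\pm w$, the left side of (\ref{eqn:square}) at $T=0$ is $-1-4|\delta_1|<0$, while at $T_0$ it is positive.

If two slabs met $\{N\le0\}$, we would have three points of the sphere with $N\le0$, pairwise separated by walls. On the circle through them, $N-\epsilon$ would change sign at least six times for small $\epsilon>0$. But $N$ agrees with a quadratic polynomial on the sphere, so on this circle it is a trigonometric polynomial of degree at most two.
\end{proof}

\begin{lemma}\label{lem:saddles}
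The function $\psi$ has at least $J$ critical points of index one.
\end{lemma}

\begin{proof}
This is a mountain pass argument, in which we must check that the singularities of $\psi$ do not act as passes. For $\lambda>0$, consider the compact set $K_\lambda=\{\psi\le\lambda\}$ and its open subset
$$U_\lambda=\big\{|p|<1:\ N<0,\ \hbox{or}\ h<\lambda,\ \hbox{or}\ (h-\lambda)N<\tau|p_\perp|^2\big\}.$$
Where $N>0$, the set $U_\lambda$ is $\{\psi<\lambda\}$. Also $U_\lambda=\bigcup_{\mu<\lambda}U_\mu$, and $U_\lambda$ contains $p_0,\dots,p_J$.

Let $i(\lambda)$ be the number of components of $U_\lambda$ that contain one of these points. It is nonincreasing and left continuous. For small $\lambda$, the set $U_\lambda$ misses the walls, so $i=J+1$. For large $\lambda$, the ball $\{h<\lambda\}$ contains all the points, so $i=1$.

We claim that every $p\in K_\lambda$ either is isolated in $K_\lambda$, or lies in the closure of $U_\lambda$ and has a neighborhood that meets just one component of $U_\lambda$. The only exception is that the neighborhood may meet two components if $p$ is a critical point of index one and value $\lambda$. The claim is clear if $p\in U_\lambda$ or $N(p)<0$. Three cases remain.

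{\em Case 1: $N(p)>0$ and $\psi(p)=\lambda$.} The claim follows from the implicit function theorem, or from (G4) and the Morse lemma.

{\em Case 2: $N(p)=0$ and $h(p)>\lambda$.} Since $p\notin U_\lambda$, it lies on the sphere or on the axis. Near $p$, the set $U_\lambda$ is the part of the open ball where
$$N-\tau|p_\perp|^2/(h-\lambda)<0.$$
This function is continuous up to the sphere and vanishes at $p$. In polar coordinates near $p$ it has a continuous nonzero partial derivative. This is an angular derivative if $|p|=1$, by (G3), and the radial derivative otherwise, by (G2). So in a small coordinate box, $U_\lambda$ is the region on one side of a continuous graph, which is connected.

{\em Case 3: $N(p)=0$ and $h(p)=\lambda$.} Here $p$ is on the axis. With $D=(h-\lambda)/\tau$, the set $U_\lambda$ is locally
$$\{N<0\}\cup\{D<0\}\cup\{ND<|p_\perp|^2\}.$$
The gradient of $D$ at $p$ is a nonzero multiple of $w$. By (G2), the gradients of $N$ and $D$ are independent, so the union of the first two sets is connected in a small coordinate box.

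From any other nearby point of $U_\lambda$ we reach that union by moving parallel to $w$, which keeps $p_\perp$ fixed. If the derivatives of $N$ and $D$ along $w$ have the same sign, move so as to decrease both. If they have opposite signs, then $ND$ is concave along the line near $p$, and we move in a direction in which it does not increase. In either case we stay in $U_\lambda$, and one of $N,D$ becomes negative after a short distance. This proves the claim.

By compactness, $U_\lambda$ has finitely many components. Their closures cover $K_\lambda$ apart from isolated points. They meet only at critical points of index one and value $\lambda$, at most two at each. If there are $\sigma$ such points, then $p_0,\dots,p_J$ lie in at least $i(\lambda)-\sigma$ components of $K_\lambda$.

On the other hand, points that are connected in $U_\mu$ for every $\mu>\lambda$ are connected in $K_\lambda=\bigcap_{\mu>\lambda}K_\mu$, because a nested intersection of compact connected sets is connected. Hence $i(\lambda)-i(\lambda+)\le\sigma$. The jumps of $i$ add up to $J$.
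\end{proof}

The three lemmas give $2J-1\le6$ if $d=2$ and $2J-1\le10$ if $d=3$. This proves proposition \ref{prop:gaps}.

The upper bounds of theorem \ref{thm:count} follow. Given $J+1$ windows, choose a time in each and an infeasible time between each consecutive pair. Multiplying the data by $\rho$ slightly less than $1$ produces the hypothesis of the proposition. So there are at most $4$ windows in the plane and $6$ in general.

The proposition also shows that, for any $\rho>0$, the function $\rho M-1$ changes sign at most $7$ times in the plane and $11$ times in general. Among the finitely many zeros of $M-1$, let $j_0$ be sign changes, $j_1$ local minima and $j_2$ local maxima. For a suitable $\rho$ near $1$, the function $\rho M-1$ has at least $j_0+2\max(j_1,j_2)\ge j_0+j_1+j_2$ sign changes. This bounds the number of stationary times, and each has exactly one stationary path.

\subsection{Three Windows}

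The example comes from a logarithmic term in the shape of $S_T$ near a bang-bang point. Let $d=2$ and $w=(1,0)$, and write $4y=(\xi,\eta)$, with $\eta$ now of either sign.

Take $T$ near $7$, $s=\sqrt{1-u^2}$ and $u\to0$ in proposition \ref{prop:support}. Then $\kappa\sim1/\ln(1/u)$, and $c=1+O(u^2\kappa^2)$ by (\ref{eqn:tangent}). Equation (\ref{eqn:point}) gives
$$\xi=E-\tfrac12u^2(E+2-2\kappa)+O(u^2\kappa^2),\qquad |\eta|=u\big(E+2-2\kappa+O(u^2)\big).$$
Eliminating $u$, the right edge of $4S_T$ is the graph $\xi=R_T(\eta)$ of a concave, hence continuous, function with $R_T(0)=E$ and
$$R_T(\eta)=E-\frac{\eta^2}{2(E+2)}-(1+o(1))\,\frac{\eta^2}{(E+2)^2\ln(1/|\eta|)}$$
as $\eta\to0$, uniformly for $T$ near $7$.

For $b>0$ and $\epsilon\ge0$, choose $m$ and $\delta$ so that
$$4y(7+t)=(48+14t+\epsilon,\;bt).$$
For small $t$, the sign of $1-M(7+t)$ is that of $G(t)=R_{7+t}(bt)-48-14t-\epsilon$. Since $E=48+14t+t^2$, we have $G(0)=-\epsilon$ and
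$$G(t)=\Big(1-\frac{b^2}{100}\Big)t^2-\epsilon-(1+o(1))\,\frac{b^2t^2}{2500\ln(1/|t|)}.$$

Start with $b=10$ and $\epsilon=0$, and fix a small $t_1>0$ with $G(\pm t_1)<0$. Decrease $b$ slightly, keeping these two signs. The first term now dominates near zero, so $G(\pm t_2)>0$ for some $0<t_2<t_1$. Finally take $\epsilon>0$ small enough to keep all four signs.

Then $M>1$ at $7-t_1$, $7$ and $7+t_1$, while $M<1$ at $7\pm t_2$ and at all large times. So there are at least three windows and five stationary times. The inequalities are strict, so they persist on an open set of data. This completes the proof of theorem \ref{thm:count}.

\section{Conclusion}

In any dimension, the minimum time bounded acceleration path with prescribed end positions and velocities is determined by one parameter, and the global minimum can be found by bisection. The fixed time test of proposition \ref{prop:test} is explicit. The global test of theorem \ref{thm:bisect} relies on quantifier elimination, and we have not estimated its constants or implemented it.

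The largest possible number of windows in the plane is three or four. We expect that it is three, but we have not proved this.

\end{document}
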